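# A DOUBLY EXPONENTIAL LOWER BOUND FOR SMOOTHING AN INVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each $n\ge 15$, a Lipschitz invex function on $\mathbb R^n$ is constructed with the following property. For all small $\varepsilon$, every differentiable invex function within uniform distance $\varepsilon$ of it has a gradient whose Lipschitz constant exceeds $\exp\exp(\varepsilon^{-\gamma})$, where $\gamma=\gamma(n)>0$. If invexity need not be retained, a constant $O(1/\varepsilon)$ suffices.

2020 *Mathematics subject classification*: primary 90C26; secondary 49J52, 41A29, 57K20.

*Keywords and phrases*: Invex function, smooth approximation, spurious stationary point, contractible sublevel set.

## 1. Introduction

Nonsmooth optimization and minimax problems are often studied through smooth approximations, which should then inherit the generalized convexity of the data. For convex functions this costs nothing, since mollification preserves convexity. This paper shows that for invex functions the cost can be doubly exponential, whatever method of smoothing is used.

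A locally Lipschitz function $f$ is *invex* on an open set $B\subset\mathbb R^n$ if there is a *scale function* $\eta$ with
$$(\forall x,x'\in B)(\forall \xi\in\partial f(x'))\qquad f(x)-f(x')\ge \xi\,\eta(x,x').$$
Here $\partial f$ is the Clarke subdifferential. Equivalently, every stationary point, meaning a point where $0\in\partial f$, minimizes $f$ on $B$ (see [16]). Let $\mathcal F_n$ be the class of 1-Lipschitz invex functions on $\mathbb R^n$ which equal $\|x\|$ for $\|x\|\ge1$. The quantity studied is
$$M(f,\varepsilon):=\inf\{\operatorname{Lip}\nabla g:\ g\text{ differentiable and invex on }\mathbb R^n,\ \sup|g-f|\le\varepsilon\}.$$
For fixed $\varepsilon$ it is bounded on $\mathcal F_n$ (Proposition 1). However, when $n\ge15$, Theorem 1 gives a single $f\in\mathcal F_n$ with
$$M(f,\varepsilon)\ge\exp\exp(\varepsilon^{-\gamma})\quad\text{for all small }\varepsilon.$$
This persists if approximation and invexity are required only on a fixed ball about the minimizer. It also holds for $\kappa$-Hölder gradients when $n>7+7/\kappa$.

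The question arises from Craven and Luu [4], whose necessary conditions for a vector minimax require the mollified functions to be invex throughout a neighbourhood. They secure this, in [4, Proposition 3], by assuming *invexity around a point*: one scale function, depending only on $x-x'$, must serve for almost all nearby $x'$. Under that hypothesis the local cost is $O(1/\varepsilon)$. Theorem 1 shows what is lost when the hypothesis is weakened to invexity at each point.

If invexity is ignored, the optimal order for Lipschitz functions is $1/\varepsilon$ (see [12], [11]). Kornowski and Shamir [11] and Kornowski [10] give lower bounds for smoothing algorithms which grow with the dimension. These bounds come from limited oracle access, whereas here the dimension is fixed and the approximations do not exist. Removal of stationary points within a given tolerance is solved for discrete functions on surfaces in [1], and connectedness of invex sublevel sets is studied in [17]. I know of no earlier lower bound for $M(f,\varepsilon)$ beyond order $1/\varepsilon$.

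Several ideas are borrowed from topology. Nabutovsky [15] used hard word problems to force hypersurfaces to be thin. Hass, Snoeyink and Thurston [6] found small curves which bound only large discs. Small contractible complexes which are hard to trivialize appear in [3] and [13]. The exponential filling used in Section 3 is classical (see [5]), and towers of infinite cyclic covers were used by Howie [9].

The additional difficulty here is that thin sublevel sets obstruct Lipschitz functions as well as smooth ones. The two classes are separated by repeatedly attaching a cylinder to a complex. Roughly, each cylinder replaces the Lipschitz constant needed by its $(n-6)$th root (Section 4), but the second derivative needed by at best its $(1+n/2)$th root (Section 5).

From Section 3 onward, $n\ge15$ and $p:=n-6$. Let $I:=[-1,1]$ and $\mathbb T:=\mathbb R/\mathbb Z$. The letter $C$ denotes constants depending only on $n$, not necessarily the same at each occurrence.

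## 2. Existence of smooth invex approximations

Let $u_\alpha$ denote the convolution of $u$ with a nonnegative $C^\infty$ function of integral 1, supported in the ball of radius $\alpha$.

The following standard *descent flow* is used several times. Let a locally Lipschitz function $u$ have no stationary point in a compact set $S$. Upper semicontinuity of $\partial u$ and a partition of unity give a smooth, compactly supported vector field $V$ with $\xi V(x)\le-1$ for all $x$ near $S$ and all $\xi\in\partial u(x)$. Along its flow in $S$, the function $u$ decreases at rate at least 1, and $u_\alpha$ at rate at least $1/2$ if $\alpha$ is small. In particular, if $\{u\le t'\}$ is compact and $[t,t']$ contains no stationary value, then $\{u\le t\}$ is a deformation retract of $\{u\le t'\}$.

**PROPOSITION 1.** *For every $n\ge1$ and $\varepsilon>0$, $\ \sup\{M(f,\varepsilon):f\in\mathcal F_n\}<\infty$.*

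PROOF. Let $f\in\mathcal F_n$ and $m:=\min f+\varepsilon/4$. For small $\alpha\le\varepsilon/8$, the function $f_\alpha$ has no stationary point where $f_\alpha>m$. This follows from the descent flow for $\|x\|\le2$, and from the positive radial derivative elsewhere.

Choose a smooth $\chi$, constant on $(-\infty,m]$, with $\chi'>0$ on $(m,\infty)$, with $\chi'$ and $\chi''$ bounded, and with $|\chi(t)-\max\{t,m\}|\le\varepsilon/8$. Then $\chi\circ f_\alpha$ is invex, has bounded Hessian, and is within $\varepsilon/2$ of $f$. By the Arzelà–Ascoli theorem, $\mathcal F_n$ has a finite $\varepsilon/2$-net. The approximations to the members of this net serve for the whole class. □

## 3. An auxiliary complex

Fix an integer $d\ge2$. Let $k$ be the least integer with $2^k\ge p^d$, and put $T:=2^{2^k}$. Then
$$k\le Cd,\qquad p^d\le\log_2T\le2p^d.\tag{3.1}$$
Let $K_0$ be the 2-complex with one vertex $*$, edges $a,b,c_0,\dots,c_k,s_0,\ell$, and a 2-cell for each of the relations
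$$c_0ac_0^{-1}=a^2,\qquad c_{j+1}=c_j^2\quad(0\le j<k),$$
$$s_0c_0s_0^{-1}=b,\qquad s_0bs_0^{-1}=c_0b,\qquad \ell=WbWb^{-1},$$
where $W:=(c_kac_k^{-1})\,a\,(c_ka^{-1}c_k^{-1})\,a^{-1}$. Each edge is parametrized by $z\in\mathbb T$, with $*$ at $z=0$. Each 2-cell is a regular polygon with unit sides. Let $o'$ be the centre of the cell of the first relation, and $o$ the centre of the cell of the last. Let $O$ be the union of these two open cells.

For $1\le i\le d$, form $K_i$ by attaching a cylinder $\mathbb T\times[0,1]$ to $K_{i-1}$, with
$$(z,0)\sim s_{i-1}(z),\qquad (z,1)\sim\ell(z).$$
This adds one edge $s_i(\sigma):=(0,\sigma)$ and one square, with relation $s_{i-1}s_i=s_i\ell$.

After two barycentric subdivisions, $K_d$ is a simplicial complex with at most $Cd$ vertices. Place its $j$th vertex at $(j,j^2,\dots,j^5)$. Any six such points are affinely independent, so this embeds $K_d$ in $\mathbb R^5$. On each triangle, the embedding and its inverse are $d^C$-Lipschitz, by Cramer's rule.

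**PROPOSITION 2.** *The following hold for $0\le i\le d$.*

(i) *There is a simplicial map to $K_0$ from a triangulated disc with at most $T^C$ vertices, taking the boundary isomorphically onto $\ell$.*

(ii) *Attaching a disc to $K_i$ along $s_i$ gives a contractible space.*

(iii) *There are continuous maps $\theta_i:K_i\to\mathbb T$ and $\psi_i:K_i\setminus\{o\}\to\mathbb T$ with*
$$\theta_i(s_i(z))=z,\quad\theta_i(\ell(z))=0,\qquad\psi_i(s_i(z))=0,\quad\psi_i(\ell(z))=z.$$

PROOF. (i) The relations convert $c_k$ to $c_0^{2^k}$, and hence $c_kac_k^{-1}$ to $a^T$. So $\ell$ reduces to the empty word by $O(T)$ applications of relations, free insertions and cancellations. Each is a bounded number of simplicial moves on a loop of length $O(T)$. Stacking one triangulated annulus for each move gives a disc with $O(T^2)$ vertices.

(ii) Since $\ell=1$, setting $s_i=1$ gives $s_{i-1}=\dots=s_0=1$. Then $c_0=b=c_0b$, so $c_0=b=1$, and all the generators are trivial. The space is thus a simply connected 2-complex. Its Euler characteristic is 1, so it is contractible.

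(iii) Put $\theta_0=z$ on $s_0$ and $\theta_0=0$ on the other edges. This extends over the 2-cells, since $s_0$ has exponent sum zero in each relation. For $i\ge1$, put $\theta_i=0$ on $K_{i-1}$ and $\theta_i(z,\sigma)=\sigma$ on the cylinder.

Put $\psi_0=z$ on $\ell$ and $\psi_0=0$ on the other edges. Extend radially over the cell punctured at $o$, and by zero elsewhere. For $i\ge1$, put $\psi_i=\psi_{i-1}+\theta_{i-1}$ on $K_{i-1}\setminus\{o\}$ and $\psi_i(z,\sigma)=z$ on the cylinder. □

The next result says that $\ell$ appears noncontractible to any set which meets fewer than $T$ sheets over $o'$.

**PROPOSITION 3.** *Let $Z$ be a set of fewer than $T$ points over $o'$ in the universal cover $\widetilde K_0$. Then there are a set $Z'$ of points over $o'$, disjoint from $Z$, and a continuous map $\widetilde K_0\setminus Z'\to\mathbb T$ which equals $z$ at every point over $\ell(z)$, and $0$ at every point over $s_0$.*

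PROOF. The complex $K_0$ collapses onto a subcomplex by removing $\ell,c_k,\dots,c_1$ in turn, each with its defining cell. Write $c:=c_0$ and $H:=\langle a,c\mid cac^{-1}=a^2\rangle$. The complex of $H$ is the mapping torus of the degree two map of a circle. The subcomplex is obtained from it by adding the circle $b$, and then forming an HNN extension along the automorphism $c\mapsto b$, $b\mapsto cb$ of the free group $\langle c,b\rangle$.

A graph of aspherical complexes with $\pi_1$-injective attaching maps is aspherical, and its vertex groups inject [7, Theorem 1B.11]. Hence $\widetilde K_0$ is contractible, and $H*\langle b\rangle$ is a subgroup of $G:=\pi_1(K_0)$.

Identify the vertices of $\widetilde K_0$ with $G$. Let $e_g$ be the cell bounded by the loop $cac^{-1}a^{-2}$ starting at $g$. Put
$$\Delta:=\sum_{0\le i<2^k}\ \sum_{0\le j<T/2^{i+1}}e_{a^{2^{i+1}j}c^i},\qquad D:=\Delta-a\Delta.$$
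The boundary of $\Delta$ is the path $c^{2^k}ac^{-2^k}$ minus the path $a^T$, both starting at 1. So the lift $\ell_g$ of $\ell$ at $g$, which is a closed loop, is the boundary of $gD+gbD$ plus a chain of cells other than the $e_{g'}$.

The elements $a^mc^i$ are distinct for distinct $(m,i)$, as the action $a:y\mapsto y+1$, $c:y\mapsto2y$ on $\mathbb R$ shows. The exponents of $a$ are even in $\Delta$ and odd in $a\Delta$. Thus $D$ consists of $2(T-1)\ge T$ distinct cells, each with coefficient $\pm1$ and with index in $H$.

Consider the graph with vertex set $G/H$ and, for each $g\in G$, an edge from $gH$ to $gbH$. It is a forest, since its components are copies of the Bass–Serre tree of $H*\langle b\rangle$. An integer 2-cochain $\beta$, supported on those cells $e_g$ which miss $Z$, is now chosen so that
$$\beta(gD)+\beta(gbD)=1\qquad(g\in G).\tag{3.2}$$
Root each tree, and put $\beta=0$ on the cells indexed by the root coset. Treat the other cosets in order of distance from the root. Each has one edge leading towards the root. In equation (3.2) for that edge, one term is already fixed. The other involves at least $T$ cells indexed by the present coset, and one of them misses $Z$. Choose $\beta$ on that cell to satisfy (3.2), and put $\beta=0$ on the other cells of the coset.

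Since $\widetilde K_0$ is contractible, $\beta$ is the coboundary of an integer 1-cochain $\omega$. By (3.2), $\omega(\ell_g)=1$ for all $g$. The map $\theta_0$ shows that $s_0$ has infinite order, so its lifts form disjoint lines. After subtracting a coboundary, $\omega$ vanishes on them, and its values on the loops $\ell_g$ are unchanged.

Map each edge $e$ to $\mathbb T$ by $e(z)\mapsto\omega(e)z$. This extends over every 2-cell on which $\beta=0$. It extends radially over the others with their centres deleted, and these centres form $Z'$. □

## 4. Lipschitz functions with contractible sublevel sets

A quantitative form of regular neighbourhoods is required. Let $m\le n$ and $P\ge2$. Consider finitely many convex polytopes in $\mathbb R^m$ whose vertices have rational coordinates, with numerators and denominators bounded by $P$. They and the cube $[-2P,2P]^m$ are defined by linear inequalities with integer coefficients bounded by $P^C$. Cut the cube by all the corresponding hyperplanes. Take the derived subdivision, using as the centre of each face the average of a maximal affinely independent set of its vertices. In this triangulation, any union $Y$ of the given polytopes is a full subcomplex. By Cramer's rule, every barycentric coordinate $\lambda_v$ is $P^C$-Lipschitz. Put
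$$\lambda_Y:=\sum_{v\notin Y}\lambda_v,\qquad r_Y:=(1-\lambda_Y)^{-1}\sum_{v\in Y}\lambda_v\,v,\tag{4.1}$$
with $\lambda_Y:=1$ outside the cube.

Then $\lambda_Y$ is $P^C$-Lipschitz, and $r_Y$ retracts $\{\lambda_Y<1\}$ onto $Y$. On the part of any simplex where $\lambda_Y\le1/2$, the map $r_Y$ is $P^C$-Lipschitz, with values in one simplex of $Y$. The segment from $y$ to $r_Y(y)$ lies in every subcomplex containing $y$. Along it, $r_Y$ is constant and $\lambda_Y$ decreases linearly to zero.

**DEFINITION 1.** Let $\Lambda\ge1$. A *$\Lambda$-function over $K_i$* is a continuous function $h:K_i\times I^p\to[0,1]$ such that:

(a) $h$ is semialgebraic and $\Lambda$-Lipschitz on the product of each polygon with $I^p$;

(b) $h=0$ on $\ell\times\{w^*\}$, for some $w^*\in I^p$;

(c) $\{h\le t\}$ is contractible for $0\le t<1$.

**PROPOSITION 4.** *There is a $C$-function over $K_d$, with $C$ independent of $d$.*

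PROOF. It suffices to find a $T^C$-function over $K_0$, and to convert any $\Lambda$-function over $K_{i-1}$ into a $C\Lambda^{1/p}$-function over $K_i$. Indeed, $d$ conversions give the constant $C^2T^{C/p^d}$, which is bounded by (3.1).

*The initial function.* Take the disc of Proposition 2(i), and let it have $J$ interior vertices. Map it to $K_0\times I^p$, affinely on each triangle, using the given map as the first component. Let the second component be 0 at the boundary vertices, and
$$\big(j/J,(j/J)^2,\dots,(j/J)^6,0,\dots,0\big)$$
at the $j$th interior vertex. Any six of these vectors are linearly independent. So two points with the same image have the same barycentric weights at interior vertices. Their weights at boundary vertices then agree too, by the affine independence of any six vertices of $\ell$.

The image $Y$ is therefore an embedded disc, with boundary $\ell\times\{0\}$. Apply (4.1) in $\mathbb R^{5+p}$, with $P=T^C$ and with $K_0\times I^p$ also a subcomplex. Restrict $\lambda_Y$ to $K_0\times I^p$. Its sublevel sets below 1 deformation retract onto $Y$, so it is a $T^C$-function.

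*A chain of copies.* Let $h$ be a $\Lambda$-function over $K_{i-1}$, and put $N:=\lceil\Lambda\rceil$. Let $\pi:\widetilde K\to K_i$ be the infinite cyclic cover defined by $\theta_i$, and let $\sigma:\widetilde K\to\mathbb R$ lift $\theta_i$. The sets $E_j:=\sigma^{-1}(j)$, for $j\in\mathbb Z$, are copies of $K_{i-1}$. A cylinder joins $s_{i-1}$ in $E_j$ to $\ell$ in $E_{j+1}$.

Put $h^*(w):=\min\{1,\Lambda\|w-w^*\|\}$, so that $h(\ell(z),w)\le h^*(w)$. Let $E:=\sigma^{-1}[-\frac12,N-\frac12]$. Define $\hat h$ on $E\times I^p$ by
$$\hat h:=\begin{cases}N&\text{where }\sigma=-\frac12,\\ j+h&\text{where }\sigma=j\quad(0\le j<N),\\ j+h^*(w)&\text{where }\sigma=j-\frac12\quad(1\le j\le N).\end{cases}$$
On each half cylinder, interpolate affinely in $\sigma$ for fixed $(z,w)$. Then $\hat h$ is $CN$-Lipschitz over each polygon. On each half cylinder, it does not increase as one moves towards the adjacent $E_j$.

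Consider the set $\{\hat h\le j+t\}$, where $0\le j<N$ and $0\le t<1$. It misses $\{\sigma\ge j+\frac12\}$. Let $X^+$ and $X^-$ be its parts where $\sigma\ge j-\frac12$ and $\sigma\le j-\frac12$ respectively. Sliding along half cylinders retracts $X^+$ onto a copy of $\{h\le t\}$, so $X^+$ is contractible. If $j=0$, then $X^+$ is the whole set.

If $j\ge1$, then $X^-$ retracts in the same way onto $\sigma^{-1}[0,j-1]\times I^p$. Also $X^-\cap X^+=\mathbb T\times\{h^*\le t\}$, where the second factor is convex and nonempty. The retraction carries the circle factor to $s_{i-1}$ in $E_{j-1}$. All these sets are compact and semialgebraic, so they can be triangulated together [2, Theorem 9.2.1]. Collapsing $X^+$ now shows that $X^-\cup X^+$ has the homotopy type of $\sigma^{-1}[0,j-1]$ with a disc attached along $s_{i-1}$ in $E_{j-1}$.

By Proposition 2(ii), $E_{j-1}$ together with this disc is contractible. If $j>1$, collapsing it leaves a space of the same form with one copy fewer. By induction, $\{\hat h\le j+t\}$ is contractible.

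*Coiling the chain.* Put $m:=\lceil(N+2)^{1/p}\rceil$. Let $\Gamma:[-1,N]\to[0,m-1]^p$ be a simple path of unit speed along lattice edges, at lattice points at integer times. If $\sigma-\sigma'$ is a nonzero integer, then
$$\|\Gamma(\sigma)-\Gamma(\sigma')\|_\infty\ge\tfrac12.$$
Indeed, the two points lie either on disjoint lattice edges, or on two edges with a common vertex, at distances from it which add up to 1. Consequently
$$\iota(y,w):=\big(\pi(y),\ m^{-1}[\Gamma(\sigma(y))+w/10]\big)$$
embeds $E\times[-2,2]^p$ in $K_i\times I^p$.

Let $\bar w$ denote the point of $I^p$ nearest to $w$. Define
$$h'(\iota(y,w)):=\min\{1,\ N^{-1}\hat h(y,\bar w)+\|w-\bar w\|\},$$
and put $h':=1$ off the image of $\iota$. The formula gives 1 when $\|w\|_\infty=2$ or $\sigma\in\{-\frac12,N-\frac12\}$, and $\iota$ is an open map elsewhere. So $h'$ is continuous.

Over each polygon, $h'$ is semialgebraic. It is also $Cm$-Lipschitz, because $N^{-1}\hat h$ is $C$-Lipschitz and the local inverses of $\iota$ are $Cm$-Lipschitz. It vanishes on $\ell\times\{m^{-1}[\Gamma(0)+w^*/10]\}$. For $t<1$, moving $w$ to $\bar w$ retracts $\{h'\le t\}$ onto a copy of $\{\hat h\le Nt\}$. Since $m\le C\Lambda^{1/p}$, this is the required conversion. □

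A continuous map $r$ from a set $X\subset\mathbb R^n$ to $K_d$ will be called *$\delta$-controlled* if it takes into $O$ every segment in $X$ which has length at most $\delta$ and has an endpoint in $r^{-1}\{o,o'\}$.

**PROPOSITION 5.** *There is a constant $C_0\ge6$, depending only on $n$, with the following property. For $R:=d^{C_0}$, there are a $C^\infty$ function $v$ on $\mathbb R^n$, and finitely many disjoint closed intervals in $[\frac14,\frac34]$ of total length at least $\frac14$, such that:*

(i) *each $t$ in these intervals is a regular value of $v$, and $\{v\le t\}$ is diffeomorphic to the closed $n$-disc;*

(ii) *$v<\frac14$ where $\|x\|\le1/R$, while $\|x\|<R$ and $\|\nabla v\|\le R$ where $v\le\frac34$;*

(iii) *there are a $(1/R)$-controlled map $r:\{v\le\frac34\}\to K_d$, and a loop in $\{v<\frac14\}$ whose composite with $r$ is $\ell$.*

PROOF. Apply (4.1) to $Y=K_d\subset\mathbb R^5$, with $P=d^C$ and the simplices of $K_d$ as the given polytopes. Take $h$ from Proposition 4. For $(y,w)\in\mathbb R^5\times\mathbb R^p$, put
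$$u(y,w):=\min\{1,\ h(r_Y(y),\bar w)+\|w-\bar w\|+2\lambda_Y(y)\}$$
if $\lambda_Y(y)\le\frac12$, and $u:=1$ otherwise. Then $u$ is semialgebraic and $d^C$-Lipschitz. For $0\le t<1$, the compact set $\{u\le t\}$ deformation retracts onto $\{h\le t\}$, and so is contractible.

A locally Lipschitz semialgebraic function has finitely many Clarke stationary values [18]. Choose the intervals, each of positive length, to avoid these values. Each then lies in the interior of an interval $[t',t'']\subset(0,1)$ which also avoids them. For small $\alpha$, the descent flow shows that every $t$ in the chosen interval is a regular value of $u_\alpha$, and that $U_t:=\{u_\alpha\le t\}$ is a deformation retract of $\{u\le t''\}$. Thus $U_t$ is a compact contractible $(n-1)$-manifold. Its boundary is connected, by Lefschetz duality.

Take $\alpha$ small enough that also $|u_\alpha-u|\le1/16$, and put
$$v(y,w,\zeta):=u_\alpha(y,w)+\zeta^2\qquad(\zeta\in\mathbb R).$$
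Then $t$ is a regular value of $v$, and $\{v\le t\}$ deformation retracts onto $U_t$. Its boundary is the double of $U_t$, which is simply connected by van Kampen's theorem. By Smale's theorem [14, §9, Proposition A], a compact contractible smooth manifold of dimension at least 6 with simply connected boundary is diffeomorphic to a disc. This proves (i).

Where $v\le\frac34$, one has $u<1$. So this set has diameter at most $d^C$, and on it $\|\nabla v\|\le d^C$ and $\lambda_Y<\frac12$. On the loop $\ell\times\{w^*\}\times\{0\}$, one has $v\le1/16$. Moving the origin to a point of this loop gives (ii), for $C_0$ large.

Finally put $r(y,w,\zeta):=r_Y(y)$, in the original coordinates. This map is $d^C$-Lipschitz along segments in its domain. The barycentric coordinates of $o$ and $o'$ vanish on $K_d\setminus O$, so both points are at distance at least $d^{-C}$ from that set. This gives (iii), for $C_0$ large. □

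## 5. A necessary condition for smooth functions

Let $0<\kappa\le1$, and let $g$ satisfy $\|\nabla g(x)-\nabla g(x')\|\le M\|x-x'\|^\kappa$ on a convex set. Then
$$\max_{[x,x']}g\le\max\{g(x),g(x')\}+M\|x-x'\|^{1+\kappa},\tag{5.1}$$
since the derivative along the segment vanishes at an interior maximum. Hypothesis (b) below expresses this in terms of sublevel sets. Put $q:=n/(1+\kappa)$.

**PROPOSITION 6.** *Let $M\ge1$ and $\delta,\tau\in(0,1]$. Let $X_t$, for $0\le t\le\tau$, be an increasing family of compact subsets of $I^n$. Assume that:*

(a) *each $X_t$ is contractible and locally path connected;*

(b) *if $x,x'\in X_t$ and $t+M\|x-x'\|^{1+\kappa}\le t'\le\tau$, then $[x,x']\subset X_{t'}$;*

(c) *there are a $\delta$-controlled map $r:X_\tau\to K_d$, and a loop in $X_0$ whose composite with $r$ is $\ell$.*

*Then*
$$\log_2T\le(1+q)^{d+1}\log_2\big(CM\delta^{-2}\tau^{-1}\big).$$

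PROOF. Call a continuous map $\varphi:X_t\to K_i$ *admissible* if $\varphi(x)=r(x)$ whenever $\varphi(x)\in O$. A *phase* for $\varphi$ on a subset of $X_t$ is a continuous $\mathbb T$-valued function $\rho$ on that subset such that
$$\varphi(x)=\ell(z)\ \Rightarrow\ \rho(x)=z,\qquad \varphi(x)=s_i(z)\ \Rightarrow\ \rho(x)=0.$$
For $0<\tau'\le\tau$, consider the statement:

$\mathrm P(i,\tau')$: for every $t\in[\tau',\tau]$, every admissible $\varphi:X_t\to K_i$ has a phase on $X_{t-\tau'}$.

The statement $\mathrm P(d,\tau)$ is false. For $r$ is admissible, and a phase for it would have degree one on a loop in the contractible set $X_0$.

*Counting sheets.* Cover $I^n$ by cubes of diameter at most $\delta(\tau'/M)^{1/(1+\kappa)}$. At most $\nu(\tau')/2$ cubes are needed, where
$$\nu(\tau'):=(A/\tau')^q,\qquad A:=CM\delta^{-2}\ge1.$$
Let $\varphi:X_t\to K_i$ be admissible. By (a), it has a lift $\tilde\varphi$ to any given covering space of $K_i$. Then
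$$\tilde\varphi(X_{t-\tau'})\text{ contains at most }\nu(\tau')\text{ points over }\{o,o'\}.\tag{5.2}$$
To see this, let $x,x'\in X_{t-\tau'}$ lie in one cube, with $\varphi(x)=\varphi(x')\in\{o,o'\}$. By (b), $[x,x']\subset X_t$. By admissibility and (c), $r$ maps this segment into $O$. On the segment, the closed set $\{\varphi=r\}$ therefore equals the open set $\{\varphi\in O\}$, and so it is the whole segment. Thus $\varphi$ takes the segment to a loop within one open 2-cell, and $\tilde\varphi(x)=\tilde\varphi(x')$. This proves (5.2).

Lifting to $\widetilde K_0$, and composing with the map of Proposition 3, now shows that
$$\nu(\tau')<T\ \Rightarrow\ \mathrm P(0,\tau').\tag{5.3}$$

*The inductive step.* It is next shown that, for $1\le i\le d$,
$$\mathrm P(i-1,\tau'')\ \Rightarrow\ \mathrm P(i,\tau'),\qquad\text{where }\tau'':=\frac{\tau'}{2\nu(\tau'/2)}.\tag{5.4}$$
Let $\varphi:X_t\to K_i$ be admissible, and lift $\theta_i\circ\varphi$ to $\sigma:X_t\to\mathbb R$. For $j\in\mathbb Z$, the map $\varphi$ takes $S_j:=\{\sigma=j\}$ into $K_{i-1}$. Where $\sigma\notin\mathbb Z$, the point $\varphi(x)$ lies in the open cylinder; denote its circle coordinate by $z(x)$. Write $s:=s_{i-1}$. The attaching maps of the cylinder give the following rule, for limits through points where $\sigma\notin\mathbb Z$.

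(L) Let $x'\to x\in S_j$. If $\sigma(x')\uparrow j$, then $\varphi(x)=\ell(z)$ for some $z$. If $\sigma(x')\downarrow j$, then $\varphi(x)=s(z)$ for some $z$. In both cases $z(x')\to z$.

The aim is to find, for every $j$, a phase $\rho_j$ for $\varphi$ on $S_j\cap X_{t-\tau'}$, with $\varphi$ regarded there as a map into $K_{i-1}$. Call $j$ *essential* if $o\in\varphi(S_j\cap X_{t-\tau'/2})$. By (5.2), at most $\nu(\tau'/2)$ indices are essential. For each inessential $j$, put $\rho_j:=\psi_{i-1}\circ\varphi$ on $S_j\cap X_{t-\tau'/2}$.

Treat the essential indices in decreasing order, starting at the level $t':=t-\tau'/2$. When $j$ is reached, $\rho_{j+1}$ is already defined on $S_{j+1}\cap X_{t'}$. Define $\varphi_j:X_{t'}\to K_{i-1}$ by
$$\varphi_j(x):=\begin{cases}*&\text{if }|\sigma(x)-j|>1,\\ \ell(\theta_{i-1}(\varphi(x)))&\text{if }\sigma(x)=j-1,\\ \ell(z(x))&\text{if }j-1<\sigma(x)<j,\\ \varphi(x)&\text{if }\sigma(x)=j,\\ s(z(x))&\text{if }j<\sigma(x)<j+1,\\ s(\rho_{j+1}(x))&\text{if }\sigma(x)=j+1.\end{cases}$$
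This map is continuous, by (L). At $S_j$ this is immediate. At $S_{j-1}$ it uses $\theta_{i-1}(\ell(z))=0$ and $\theta_{i-1}(s(z))=z$. At $S_{j+1}$ it uses the two properties of the phase $\rho_{j+1}$.

The map $\varphi_j$ is also admissible, since it can take values in $O$ only on $S_j$, where it equals $\varphi$. By $\mathrm P(i-1,\tau'')$, it has a phase on $X_{t'-\tau''}$. Let $\rho_j$ be the restriction of this phase to $S_j$, and replace $t'$ by $t'-\tau''$.

These steps lower $t'$ by at most $\tau'/2$ in all. So on $X_{t-\tau'}$ one may define
$$\rho:=\rho_j+\theta_{i-1}\circ\varphi\quad\text{on }S_j,\qquad \rho(x):=z(x)\quad\text{where }\sigma(x)\notin\mathbb Z.$$
On $S_j$, the function $\rho$ equals $z$ both where $\varphi=\ell(z)$ and where $\varphi=s(z)$. So $\rho$ is continuous, by (L). It vanishes where $\varphi$ lies on $s_i$, since $s_i$ is the line $z=0$ of the cylinder. Hence $\rho$ is a phase for $\varphi:X_t\to K_i$, and (5.4) is proved.

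*Conclusion.* Put $\tau_d:=\tau$, $\ \tau_{i-1}:=\tau_i/(2\nu(\tau_i/2))$ and $N_i:=4A/\tau_i$. Since $q\ge1$,
$$N_{i-1}=2N_i(N_i/2)^q\le N_i^{1+q}.$$
Since $\mathrm P(d,\tau_d)$ is false, so is $\mathrm P(0,\tau_0)$, by (5.4). Then (5.3) gives
$$T\le\nu(\tau_0)\le N_0^{\,q}\le(4A/\tau)^{(1+q)^{d+1}}.\qquad\square$$

## 6. The lower bound

**THEOREM 1.** *Let $n\ge15$. There exist $\gamma>0$ and a $C^1$ function $f\in\mathcal F_n$, which is $C^\infty$ except possibly at its only stationary point $0$, with the following property. Let $B$ be an open ball with centre $0$, and let $\kappa\in(0,1]$ satisfy $n>7+7/\kappa$; in particular, $\kappa=1$ is allowed. Let $\varepsilon>0$ be sufficiently small, depending on $n$, $B$ and $\kappa$. If a differentiable function $g:B\to\mathbb R$ satisfies*
$$|g(x)-f(x)|\le\varepsilon,\qquad\|\nabla g(x)-\nabla g(x')\|\le\exp\exp(\varepsilon^{-\gamma})\,\|x-x'\|^\kappa$$
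*for all $x,x'\in B$, then $g$ has a stationary point $x\in B$ with $g(x)\ge\inf_Bg+\varepsilon$. In particular, $g$ is not invex on $B$.*

PROOF. *Construction of $f$.* For $j\ge1$, apply Proposition 5 with $d=d_j:=2^{4^j}$. Its constants $R_j=d_j^{C_0}$ satisfy $R_j\ge64$ and $R_{j+1}=R_j^4$. Rescale its function and its map to
$$v_j(x):=v(R_j^2x),\qquad r_j(x):=r(R_j^2x).$$
On $\{v_j\le\frac34\}$, one has $\|\nabla v_j\|\le R_j^3$, and $r_j$ is $R_j^{-3}$-controlled.

The preimages under $v_j$ of the chosen intervals will be called the *shells of stage $j$*. They lie in $\{R_j^{-3}<\|x\|<R_j^{-1}\}$. So all shells are disjoint, they accumulate only at 0, and their boundary spheres bound nested smooth discs containing 0.

The region between two consecutive shells is an $h$-cobordism between spheres, by van Kampen's theorem and excision. The same holds between the outermost shell and $\{\|x\|=\frac12\}$. Each such region is a smooth product, by the $h$-cobordism theorem [14, Theorem 9.1]. By uniqueness of collars [8, Chapter 8], its product coordinate may be taken, near each end, to be an increasing affine function of the adjacent $v_j$, or of $\|x\|$.

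Join these functions one after another, working inwards and making an increasing affine change at each step. The result is a $C^\infty$ function $\Phi$ on $\mathbb R^n\setminus\{0\}$ without stationary points, whose level sets are nested spheres. It equals $\|x\|$ for $\|x\|\ge\frac12$, and is an increasing affine function of $v_j$ on each shell of stage $j$.

On the range of $\Phi$, define the positive continuous functions
$$\mu(t):=\max_{\Phi=t}\|\nabla\Phi\|,\qquad m(t):=\min\Big\{1,\ 2\max_{\Phi=t}\|x\|\Big\}.$$
Choose a smooth $\chi$ with $m/(2\mu)\le\chi'\le m/\mu$, and with $\chi(t)=t$ for $t\ge1$. Put $f:=\chi\circ\Phi$. Then $0<\|\nabla f\|\le1$, and $\nabla f(x)\to0$ as $x\to0$. So $f$ extends to a 1-Lipschitz $C^1$ function on $\mathbb R^n$. Its only stationary point is its global minimizer 0, and so $f\in\mathcal F_n$.

Let $t_j^-$ and $t_j^+$ be the least and greatest values of $f$ on the shells of stage $j$. On these shells $m\ge R_j^{-3}$. Hence
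$$t_j^+-t_j^-\ge\frac14\cdot\frac{R_j^{-3}}{2R_j^3}\ge8R_j^{-7}.\tag{6.1}$$

*The estimate.* Put $\gamma:=1/(29C_0)$ and $M:=\exp\exp(\varepsilon^{-\gamma})$. Suppose that $g$ satisfies the hypotheses, but has no stationary point with value at least $\inf_Bg+\varepsilon$. Choose $j$ with
$$R_{j+1}^{-7}<\varepsilon\le R_j^{-7}=:\tau,$$
and write $d:=d_j$. Then
$$d>\varepsilon^{-1/(28C_0)}.\tag{6.2}$$
For $0\le t\le\tau$, put $X_t:=\{x\in B:g(x)\le t_j^-+2\tau+t\}$.

Independently of $\varepsilon$, fix $t^*>f(0)$ with $\{f\le t^*\}\subset B$, and a closed ball $B'$ with centre 0 on which $f<t^*$. For small $\varepsilon$, (6.1) gives
$$\{f\le t_j^-\}\subset X_t\subset\{f\le t_j^+\}\subset B'\subset\{g\le t^*-\varepsilon\}.$$
The last set is compact, since it lies in $\{f\le t^*\}$. Moreover
$$t_j^-+2\tau>f(0)+2\varepsilon\ge\inf_Bg+\varepsilon.$$
So the descent flow of $g$ retracts $\{g\le t^*-\varepsilon\}$ onto $X_t$. Thus $X_t$ is a retract of the ball $B'$, and hypothesis (a) of Proposition 6 holds.

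Hypothesis (b) follows from (5.1). The sets $\{f\le t_j^-\}$ and $\{f\le t_j^+\}$ are sublevel sets of $v_j$ at levels in $[\frac14,\frac34]$. Hence $X_t\subset I^n$, and (c) holds with $r=r_j$ and $\delta=R_j^{-3}$. Proposition 6 and (3.1) now give
$$\log_2\big(CMd^{13C_0}\big)\ge\frac1{1+q}\Big(\frac p{1+q}\Big)^d.$$
The condition $n>7+7/\kappa$ says exactly that $p>1+q$. Therefore $\log\log M\ge c\,d$ for large $d$, where $c=c(n,\kappa)>0$. By (6.2),
$$\varepsilon^{-1/(29C_0)}\ge c\,\varepsilon^{-1/(28C_0)},$$
which is false for small $\varepsilon$. □

For the vector setting of [4], let $Q$ be a closed convex cone with nonempty interior in a Euclidean space, other than the whole space. A differentiable vector function $F$ is *$Q$-invex* on $B$ if, for some $\eta$,
$$F(x)-F(x')-F'(x')\eta(x,x')\in Q\qquad(x,x'\in B).$$
Choose a unit vector $e^*$ in the dual cone, and $e\in\operatorname{int}Q$ with $e^*e=1$.

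**COROLLARY 1.** *Let $n$, $f$, $\gamma$ and $B$ be as in Theorem 1.*

(i) *The Lipschitz function $F:=fe$ is $Q$-invex on $\mathbb R^n$. For small $\varepsilon$, every differentiable $Q$-invex function on $B$ within $\varepsilon$ of $F$ has a derivative whose Lipschitz constant exceeds $\exp\exp(\varepsilon^{-\gamma})$.*

(ii) *Let $\alpha$ be small. Let $\phi\ge0$ be a $C^1$ function of integral 1, supported in the ball of radius $\alpha$, with $\int\|\nabla\phi\|\le\exp\exp(\alpha^{-\gamma})$. Then $F*\phi$ is not $Q$-invex on $B$.*

PROOF. A scale function for $f$ also serves for $F$. Composing a $Q$-invex function with $e^*$ gives an invex function, so (i) follows from Theorem 1 with $\kappa=1$. For (ii), the function $e^*(F*\phi)=f*\phi$ is within $\alpha$ of $f$. Its gradient $f*\nabla\phi$ has Lipschitz constant at most $\int\|\nabla\phi\|$, so Theorem 1 applies again. □

REMARKS. Rescalings of a fixed mollifier have $\int\|\nabla\phi\|=O(1/\alpha)$, so (ii) applies to them for every small $\alpha$. A remark after [4, Proposition 3] suggests replacing invexity around a point by pointwise invexity and a rank condition, with a suitably chosen mollifier. The derivative of the scalar function $f$ has full rank except at 0. So, for $n\ge15$, such hypotheses cannot ensure invexity throughout a neighbourhood unless mollifiers with doubly exponentially large derivatives are admitted.

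The smoothness of $g$ entered the proof only through (5.1) and the descent flow. Hence Theorem 1 also holds, with Clarke stationary points, for any $g$ within $\varepsilon$ of $f$ such that $g+\frac12M\|\cdot\|^2$ is convex on $B$, where $M\le\exp\exp(\varepsilon^{-\gamma})$.

No bound is claimed for the scale function of $f$, so the theorem leaves open the case of bounded scale functions. It also leaves open the dimensions below 15, and Proposition 1 gives no explicit upper bound for comparison.
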